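# Convergent Expectile Temporal-Difference Learning and the Limits of Exact Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile temporal-difference (TD) learning estimates a return distribution with units that weight positive and negative errors differently. Unlike its categorical and quantile counterparts, it has lacked a convergence theory. The obstacle is *imputation*, the step that turns expectiles back into a distribution before bootstrapping. We first show that imputing exactly is not enough: a natural exact rule makes dynamic programming oscillate on a five-state problem. We then give an explicit imputation under which expectile TD converges almost surely to a unique limit, for every finite Markov reward process with bounded rewards and every initialization. With $K$ suitably spaced expectiles, the limit is within $O(\log K/K)$ of the true return distribution in stop-loss distance, which is optimal in $K$ up to the logarithm. On this grid, a lower bound for all imputations shows that the rule trades stability against accuracy optimally, up to constants.

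## 1 Introduction

Distributional reinforcement learning predicts the law of the discounted return [1]. One of its simplest mechanisms gives each learning unit two step sizes, one for positive errors and one for negative errors. Such a unit estimates an expectile [2]. Rowland et al. [3] built a distributional algorithm from these units, and Dabney et al. [4] used it to explain the diversity of dopamine responses.

Expectiles cannot serve as samples of the next return, because doing so collapses the learned distribution [3]. The algorithm therefore imputes a distribution from its estimates and bootstraps from it. To our knowledge, no imputation has been shown to make this recursion both convergent for finitely many expectiles and consistent as their number grows.

### 1.1 Main results

Consider a Markov reward process on a finite set $\mathcal X$, with rewards in $[-1,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. The return from $x$ has law $\eta^\pi(x)$ and mean $V(x)$. The Bellman operator maps $\eta$ to the law $(\mathcal T\eta)(x)$ of $R+\gamma Z$, where $(R,X')$ is a transition from $x$ and $Z\sim\eta(X')$.

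We index the $\tau$-expectile by its *level* $\kappa=2\tau-1$. Thus $e_\kappa(\nu)$ is the root $\theta$ of
$$\mathbb E_{Z\sim\nu}\big[(Z-\theta)+\kappa|Z-\theta|\big]=0.$$
The learner stores $\theta_\kappa(x)$ for the mean, $\kappa=0$, and for a finite nonempty set $\mathcal K\subset(-1,1)\setminus\{0\}$. Put $K=|\mathcal K|+1$. An imputation $\Psi$ maps these $K$ numbers to a probability law. The two algorithms are
$$\textsf{Expectile DP}\qquad \theta_\kappa(x)\leftarrow e_\kappa\big((\mathcal T\Psi\theta)(x)\big),\tag{1}$$
$$\textsf{Expectile TD}\qquad \theta_\kappa(x)\leftarrow\theta_\kappa(x)+\alpha\,\mathbb E_{Z\sim\Psi(\theta(x'))}\big[\delta+\kappa|\delta|\big],\quad \delta=r+\gamma Z-\theta_\kappa(x).\tag{2}$$
Update (1) is applied to all states at once, and (2) uses a sampled transition $(x,r,x')$.

The design principle of [3] is that $\Psi(\theta)$ should have exactly the expectiles $\theta$. This suggests a first question.

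> **Q1)** *Does exact imputation make expectile learning converge?*

The answer is no. Moreover, every exact imputation amplifies some perturbations. This leads to the second question.

> **Q2)** *Is there an imputation that always converges and still recovers the return distribution?*

We answer yes with the *window imputation*, which pools units of nearby levels.

| Method | Convergence for fixed $K$ | Approximation guarantee |
|---|---|---|
| Particle imputation [3] | not established | not established |
| Dual expectile–quantile operator [5] | not established | operator limit as $K\to\infty$ |
| Exact chord imputation (Theorem 1) | can fail | – |
| Window imputation (Theorem 5) | almost sure; $\tilde O(N^{-1/2})$ after $N$ sweeps | $O(H^3\log K/K)$ |
| Lower bound (Appendix B.2) | – | $\Omega(1/K)$ |

*Table 1: Guarantees for expectile-based policy evaluation. Our errors are in stop-loss distance.*

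**Our contributions.**

- **C1)** We give an explicit problem on which Expectile DP with an exact imputation does not converge.
- **C2)** We prove lower bounds on the Lipschitz constant of every exact imputation and on the error of every stable one.
- **C3)** We construct an imputation that attains the resulting trade-off up to constants.
- **C4)** For this imputation we prove almost sure convergence of asynchronous Expectile TD, a finite-sample bound and consistency.

### 1.2 Prior art

Convergence is known for categorical TD [6] and quantile TD [7], and both now have finite-sample analyses [8, 9]. Rowland et al. [3] introduced imputation and the updates (1)–(2), but their approximation theorems concern categorical and quantile statistics. Jullien et al. [5] additionally learn a map between quantile and expectile levels. They prove that their operator tends to $\mathcal T$ as $K\to\infty$, which leaves convergence of the iterates open. Wenliang et al. [10] avoid imputation by replacing expectiles with mean embeddings.

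Another line of work lets each asymmetric unit bootstrap from its own value [11, 12]. That recursion computes a nested risk measure rather than an expectile of the return. We borrow the parameter $\kappa$ from [11].

Our proofs use potential functions and their chords, which are classical tools [13], and the monotonicity of expectiles in convex order [14]. The stochastic approximation step follows the comparison method of Tsitsiklis [15].

## 2 The Geometry of Expectile Learning

### 2.1 Potentials and nodes

The *potential* of a law $\nu$ is $U_\nu(t)=\mathbb E|Z-t|$. It is convex and 1-Lipschitz. A function $U$ is the potential of a centered law if and only if it is convex, $U(t)\ge|t|$, and $U(t)-|t|\to0$ as $|t|\to\infty$. The law is then $U''/2$.

We measure error by the stop-loss distance
$$d(\nu,\nu')=\|U_\nu-U_{\nu'}\|_\infty .$$
It dominates the difference of the means and the squared Cramér distance. It also gives $|e_\kappa(\nu)-e_\kappa(\nu')|\le 2d(\nu,\nu')/(1-|\kappa|)$. Since
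$$U_{(\mathcal T\eta)(x)}(t)=\mathbb E\big[\gamma\,U_{\eta(X')}((t-R)/\gamma)\big],$$
the operator $\mathcal T$ preserves the order of potentials and is a $\gamma$-contraction in $\max_x d$.

Define the *spreads* $h_\kappa=(\theta_\kappa-\theta_0)/\kappa$, and put $a=1-\max_{\mathcal K}|\kappa|$. For a centered law with potential $U$, the spread $h_\kappa$ is the root of
$$h\mapsto h-U(\kappa h),\tag{3}$$
whose difference quotients lie in $[a,2]$. Hence an expectile records the point $(\kappa h_\kappa,h_\kappa)$ at which the graph of $U$ meets a ray from the origin. We call this point a *node*.

### 2.2 Exactness, stability and accuracy

Let $e(\nu)$ be the vector of the $K$ stored expectiles of $\nu$, and let $\Pi\nu=\Psi(e(\nu))$. We call $\Psi$ *exact*, *$L$-stable* or *$\zeta$-accurate* if, respectively,
$$e(\Pi\nu)=e(\nu),\qquad d(\Pi\nu,\Pi\nu')\le L\,d(\nu,\nu'),\qquad d(\Pi\nu,\nu)\le\zeta$$
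for all centered laws $\nu,\nu'$ on $[-1,1]$. A contraction argument needs $L<1/\gamma$.

The difficulty is that nodes move sideways. If $U$ rises at unit speed, $h_\kappa$ grows at speed $1/(1-\kappa U')$. A line of slope $s$ through the node then rises at speed
$$\frac{1-\kappa s}{1-\kappa U'(\kappa h_\kappa)}.\tag{4}$$
This can exceed one, even on a fine grid, when $U$ has a kink near the node.

Both imputations studied below return the law of $\theta_0+Y$, where $Y$ is centered with a potential $\widehat U_h$ that depends only on the spreads.

## 3 Performance Limits of Exact Imputation

The most direct exact rule joins the nodes by straight lines. With $D=2H^2$, the *chord imputation* is
$$\widehat U_h(t)=\max_{|s|\le1}\,[st+b_h(s)],\qquad b_h(s)=\min\Big\{D(1-|s|),\ \min_{\kappa\in\mathcal K}(h_\kappa)_+(1-\kappa s)\Big\}.\tag{5}$$
This is the supremum of the lines with slope in $[-1,1]$ that pass below the nodes and the points $(\pm D,D)$. It is nondecreasing in $h$.

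If $h$ comes from a centered law on $[-D,D]$, then (5) linearly interpolates the potential of that law. It is therefore exact and lies above that potential. In other words, it is the categorical projection of [6], with the expectiles and the two endpoints as its grid.

**Theorem 1 (Non-convergence with an exact imputation).** *Suppose $\pm\kappa\in\mathcal K$ for some $\kappa>0$ with $\gamma^2>(1-\kappa)/(1+\kappa)$. There is a five-state process on which Expectile DP with the chord imputation fails to converge from initial points arbitrarily close to the true expectiles. Every imputation along these trajectories is exact. The iteration also has at least two fixed points.*

The proof is in Appendix A. For the uniform grid $\tau_k=(2k-1)/(2K)$ with odd $K$, the condition is $\gamma^2>1/(2K-1)$. Adding expectiles therefore enlarges the range of discounts for which the example works. Both fixed points are also equilibria of the expected TD update.

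The amplification behind this example occurs for every exact rule.

**Theorem 2 (Exactness forces amplification).** *Let $0<\kappa<\kappa'$ be consecutive levels. Every exact $L$-stable imputation has*
$$L\ge\frac12\Big(1+\sqrt{\tfrac{1+\kappa}{1-\kappa}}\Big).$$

On the uniform grid with odd $K\ge5$, this gives $L\ge\sqrt{K/6}$. A rule with $L$ near one must therefore be inexact. The next theorem quantifies its error.

**Theorem 3 (Lower bound on the error of stable imputations).** *Suppose the levels in $[1/9,3/4]$ are at least $\Delta$ apart, where $0<\Delta\le1/288$. If an imputation is $\zeta$-accurate and $L$-stable with $1\le L\le2$, then*
$$\zeta\ge c\min\Big\{\sqrt\Delta,\ \frac{\Delta}{L-1}\Big\}$$
*for a universal constant $c>0$.*

Both theorems are proved in Appendix B.

## 4 Restoring Convergence: Window Imputation

If the spreads at all levels were available, (3) would give the inversion formula
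$$U(t)=|t|+\int_{|t|}^\infty \mathbf 1\{y<h_{t/y}\}\,dy .$$
We replace the indicator at level $t/y$ by a weighted vote of the stored levels within $\epsilon$ of it.

Fix $0<\epsilon\le1/4$, $0<\rho\le\epsilon/2$ and $1\le L\le2$. Let $g_\kappa$ be the distance from $\kappa$ to the next level of the same sign farther from zero, with $g_\kappa=\infty$ if there is none. Set
$$m_\kappa=\min\{g_\kappa,\ \rho(1-|\kappa|)\},\qquad B=2\epsilon(1+\rho)\frac{1+\epsilon}{1-\epsilon}+2\rho,$$
$$G_h(t)=|t|+\int_{|t|}^\infty\min\Big\{1,\ \frac LB\sum_{\kappa\in\mathcal K}m_\kappa\mathbf 1\{|t-\kappa y|\le\epsilon y,\ y<h_\kappa\}\Big\}\,dy.\tag{6}$$

The *window imputation* takes $\widehat U_h$ to be the greatest convex minorant of $G_h$. Since $|t|\le G_h(t)\le\max\{|t|,\|h\|_\infty\}$, this defines a probability law for every $h$, even when the estimates cross. The function $G_h$ is piecewise linear with $O(K^2)$ pieces, so the law is obtained from a planar convex hull.

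The rule is stable because convexity forces fast-moving nodes to lie far apart. A window can contain only a few of them.

Call the grid *$(\rho,\epsilon)$-dense* if:

- it has levels above $1-\epsilon$ and below $-(1-\epsilon)$;
- it has nonzero levels of both signs within $\rho$ of zero;
- $g_\kappa\le\rho(1-|\kappa|)$ whenever $|\kappa|\le1-\epsilon$.

**Theorem 4 (Stability and accuracy of window imputation).** *Let $U$ be the potential of a centered law, and let $h^0$ be its spreads.*

*(i) For every set of levels and every $h\in\mathbb R^{\mathcal K}$,*
$$\|\widehat U_h-\widehat U_{h^0}\|_\infty\le L\max_{\kappa\in\mathcal K}|h_\kappa-U(\kappa h_\kappa)|.\tag{7}$$
*In particular, the imputation is $L$-stable.*

*(ii) If the grid is $(\rho,\epsilon)$-dense and the law is supported on $[-r,r]$, then $\|\widehat U_{h^0}-U\|_\infty\le\zeta r$, where*
$$\zeta=13\epsilon+\big(6\rho/\epsilon-(L-1)\big)_+ .$$

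The proof is in Appendix C.

**Tightness.** For $n\ge68$, put $\rho=(\log n)/n\le1/16$ and take the *log-odds grid* $\kappa_j=\tanh(j\rho/2)$, $|j|\le n$. Choose $\epsilon=\min\{\sqrt\rho,\,6\rho/(L-1)\}$. The grid is dense, because its gaps are at most $\rho(1-\kappa^2)/2$ and $1-\kappa_n=2/(n+1)<\epsilon$. Theorem 4 gives $\zeta\le19\epsilon$, and Theorem 3 applies with $\Delta=\rho/18$. The best accuracy of an $L$-stable imputation on this grid is therefore
$$\Theta\big(\min\{\sqrt\rho,\ \rho/(L-1)\}\big).$$

We now turn to learning.

**Assumption 1 (Sampling).** At step $n$, each state has a step size $\alpha_n(x)\in[0,1/2]$, shared by its units and chosen before its transition is drawn. Given the past, this transition has the law of the process. Almost surely, $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$ for every $x$.

Setting $\alpha_n(x)=0$ at the states not currently visited covers learning from a single trajectory.

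**Theorem 5 (Convergence of Expectile DP and TD).** *Use the window imputation with $q=\gamma L<1$. The following hold for every finite process and every set $\mathcal K$.*

*(a) Expectile DP has a unique fixed point $\theta^*$. From every initialization, the error after $n$ iterations is $O(nq^n)$.*

*(b) Under Assumption 1, Expectile TD converges to $\theta^*$ almost surely from every initialization.*

*(c) Start at zero and update every state at each step. For $N$ large enough, the constant step size in (11) gives, with probability at least $1-p$,*
$$\max_x d\big(\Psi\theta_N(x),\Psi\theta^*(x)\big)=\tilde O\Big(\frac{H}{a^{3/2}(1-q)^{5/2}\sqrt N}\Big),$$
*where $\tilde O$ hides logarithms of $N$, $K$, $|\mathcal X|$, $1/a$ and $1/p$.*

*(d) The mean is exact: $\theta^*_0=V$. If the grid is $(\rho,\epsilon)$-dense, then*
$$\max_x d\big(\Psi\theta^*(x),\eta^\pi(x)\big)\le\frac{2H\zeta}{1-q}.$$

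The proof is in Appendix D.

**Approximation rate.** Take $L=1+1/(2H)$, so that $1-q\ge1/(2H)$. On the log-odds grid, the error in (d) is $O(H^3\log K/K)$. On the uniform grid with odd $K\ge384H$, the choice $\rho=(6HK)^{-1/2}$, $\epsilon=12H\rho$ gives $O(H^{5/2}/\sqrt K)$.

**Impact of reward noise.** The example in Theorem 1 relies on atoms. Enough reward noise restores convergence for the exact chord rule as well.

**Proposition 1 (Exact imputation with noisy rewards).** *Suppose the reward has a density bounded by $f$, conditionally on $(x,x')$. Suppose $\mathcal K$ contains both signs and its consecutive elements are at most $\Delta$ apart. If $\gamma(1+2f\Delta D/a^2)<1$, then parts (a) and (b) of Theorem 5 hold for the chord imputation, with $L=1+2f\Delta D/a^2$.*

## 5 Conclusions and Limitations

Expectile TD can be made convergent and consistent without changing its statistics or its update. Exact imputation does not ensure convergence, whereas window imputation does, with the optimal trade-off between stability and accuracy on the log-odds grid.

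Theorems 2 and 3 concern stability in stop-loss distance. They do not prove that every exact imputation fails to converge, and we do not decide convergence for the particular particle solver of [3]. Our results cover tabular policy evaluation with the mean among the stored statistics. We have not optimized the dependence on $H$ and $a$.

---

# Supplementary Material

## A Proof of Theorem 1: Non-convergence

Put $\lambda=(1+\kappa)/(1-\kappa)$ and $\ell=1/(\lambda-1)$. For a law with mean $\mu$, write $C(u)=\mathbb E(Z-u)_+$. Then $U(u)=2C(u)+u-\mu$, so
$$e_\kappa\ge u\iff C(u)\ge\ell(u-\mu),\tag{8}$$
and equality on one side is equivalent to equality on the other.

**The process.** States $1,2,3,4$ form a cycle. State $0$ is absorbing with reward zero. For small $p>0$, let $w=1/(\gamma^2\lambda(1-p))<1$.

- From states $1$ and $3$, advance with probability $w$ and otherwise absorb. The reward is zero.
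- From states $2$ and $4$, advance with probability $1-p$ and reward zero. Otherwise absorb, with reward $-1$ from state $2$ and $+1$ from state $4$.

The return $Z_2$ equals $-(-\gamma^2)^j$ with probability $p(\gamma^2\lambda)^{-j}$ for $j\ge0$, and equals zero otherwise. Hence $\mathbb E(Z_2)_-=\lambda\,\mathbb E(Z_2)_+$, which says that its level-$\kappa$ expectile is zero. The same holds for $Z_1$. The returns $Z_3,Z_4$ have the laws of $-Z_1,-Z_2$. Each return is nonzero with probability at most $p_0=p/(1-(\gamma^2\lambda)^{-1})$.

Define the *markers* $z(x)=\theta_\kappa(x)$ for $x=1,2$ and $z(x)=-\theta_{-\kappa}(x)$ for $x=3,4$. Their true values are zero.

Let $\mathcal S$ consist of those $\theta$ for which $\theta(0)=0$ and every other $\theta(x)$ is the expectile vector of a law that

- has mean $V(x)$,
- is supported on $V(x)+[-D,D]$, and
- has potential at least $U_{\eta^\pi(x)}$.

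Update (1) preserves $\mathcal S$. Indeed, interpolation raises potentials, $\mathcal T$ preserves their order, and the centered target is bounded by $2H+\gamma D=D$. The imputation is exact throughout $\mathcal S$, and we work in this set.

**Zero markers propagate.** Suppose the successor of $x$ on the cycle has marker zero. Its imputed law shares with the true law both its mean and an expectile located at zero. Its potential at zero is therefore the true one. The advancing reward is zero, so the target at $x$ also has the true mean and the true potential at zero. The updated $z(x)$ is thus zero.

**Positive markers grow.** Take $p_0<1/3$ and $\sigma=1-2p_0$. Let $C_x$ and $\widehat C_x$ belong to the true and imputed laws. We claim that, for all sufficiently small $t>0$ and $x\in\{1,2\}$,
$$z(x)\ge t\quad\Longrightarrow\quad \widehat C_x(u)\ge C_x(0)+(\ell+\sigma)t-\sigma u\quad\text{for all }u.\tag{9}$$

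Since $\mathbb P(Z_x>0)<\sigma<\mathbb P(Z_x\ge0)$, the line $C_x(0)-\sigma u$ lies strictly below $C_x$ away from zero. The endpoints $V(x)\pm D$ are nonzero. So are the true expectiles at the other levels, because the law is nondegenerate. For small $t$, the line in (9) remains below $C_x$ at these finitely many points. At $u=t$ it equals $\ell(t-V(x))$, so it passes through the node with $\theta_\kappa=t$.

In potential coordinates this line has slope $1-2\sigma\in[-1,1]$. It is therefore admissible in (5) for the true expectile vector with $\theta_\kappa$ replaced by $t$. The spreads of $\theta(x)$ are at least those of this vector. Monotonicity of (5) proves (9).

For $u\ge0$, the target at state $1$ has $C(u)=w\gamma\widehat C_2(u/\gamma)$. By (8) and (9), $z(2)\ge t$ makes the updated $z(1)$ at least $g_1t$, where
$$g_1=\frac{w\gamma(\ell+\sigma)}{\ell+w\sigma}.$$

Now apply the argument for (9) to $-Z_3$ and use $\mathbb E(Z-u)_+-\mathbb E(u-Z)_+=\mu-u$. If $z(3)\ge t$, this gives
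$$\widehat C_3(u)\ge C_3(0)+(\ell+\sigma)t-(1-\sigma)u.$$
For $u\ge0$, the target at state $2$ has $C(u)=(1-p)\gamma\widehat C_3(u/\gamma)$. The updated $z(2)$ is therefore at least $g_2t$, where
$$g_2=\frac{(1-p)\gamma(\ell+\sigma)}{\ell+(1-p)(1-\sigma)}.$$
The other two edges have the same gains by reflection. As $p\to0$,
$$g_1g_2\longrightarrow\frac{\ell+1}{\ell+(\gamma^2\lambda)^{-1}}>1.$$
Fix $p$ with $g_1g_2>1$. For every sufficiently small $t$, a marker that is at least $t$ is again at least $t$ four iterations later.

**Oscillation.** Start from the true expectiles at every state except state $1$. There, use the expectiles of a mixture of $\eta^\pi(1)$ with an arbitrarily small amount of the uniform law on $\{V(1)\pm D\}$. This point lies in $\mathcal S$ and has $z(1)>0$. Thereafter $z(1)$ is bounded away from zero at iterations divisible by four, and equals zero at all other iterations.

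**Two fixed points.** With the means fixed at $V$, update (1) is continuous and monotone in the spreads. Started from the true expectiles, the spreads increase to a fixed point whose markers vanish. Started from $h\equiv D$ on the cycle, they decrease to a fixed point. This second trajectory dominates the oscillating one, so its limit has $z(1)>0$. ∎

## B Proofs of the Lower Bounds

Both proofs alternate two operations. Raising a potential by $c$ moves its imputation by at most $Lc$. Replacing a potential by its chord, on an interval with no node in its interior, changes no stored expectile and hence does not move the imputation.

### B.1 Proof of Theorem 2

Let $\ell>\ell'$ be the constants in (8) for $\kappa$ and $\kappa'$, and put $g=\ell-\ell'$. Fix $s\in(0,1/2)$. For convex $W$ with slopes in $[-(1-s),-s]$, let $\nu[W]$ be the centered, compactly supported law with $C(t)=\max\{W(t),(-t)_+\}$. A common rescaling places the finitely many laws below in $[-1,1]$ and preserves ratios of distances.

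Take
$$W_0(t)=\ell'+\max\{(1-s)(1-t),\ s(1-t)\}.$$
By (8), $e_{\kappa'}(\nu[W_0])=1$. For $c\in(0,g)$, the expectiles of $\nu[W_0+c]$ at levels $\kappa$ and $\kappa'$ are $1-u$ and $1+v$, where
$$u=\frac{g-c}{1+\ell-s},\qquad v=\frac{c}{\ell'+s}.$$

Replace $W_0+c$ on $[1-u,1+v]$ by its chord, and call the result $W_1$. The stored expectiles are unchanged, while the value at $1$ rises by
$$\Gamma=(1-2s)\frac{uv}{u+v}<g-c.$$
Put $W_2=W_1+g-c-\Gamma$. Then $W_2(1)=\ell$, so $e_\kappa(\nu[W_2])=1$.

By exactness, the imputations of $\nu[W_0]$ and $\nu[W_2]$ have $C(1)=\ell'$ and $C(1)=\ell$. Their distance is therefore at least $2g$. Stability, applied to the two raises, bounds it by $2L(g-\Gamma)$. Hence $L\ge1/(1-\Gamma/g)$.

As $s\to0$, $1/\Gamma$ tends to a limit no larger than $(1+\ell)/(g-c)+\ell/c$. The minimum of this expression over $c$ is
$$\frac{(\sqrt{1+\ell}+\sqrt\ell)^2}{g}=\frac1g\,\frac{\sqrt\lambda+1}{\sqrt\lambda-1},\qquad\lambda=\frac{1+\kappa}{1-\kappa}.$$
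It follows that $L\ge(1+\sqrt\lambda)/2$. ∎

### B.2 Proof of Theorem 3

Take an integer $n\ge1$ with $\Lambda:=288n^2\Delta\le1$. Put $w=n\Delta$ and $I=[\frac12-w,\frac12+w]\subset[\frac14,\frac34]$. Define $W_0(t)=1+(t-\frac12)^2/(4w)$ on $I$, and continue it linearly with slopes $\pm\frac12$.

We use potentials $\max\{|t|,W(t)+c\}$, where $0\le c\le1$ and $W\ge W_0$ is convex and equals $W_0$ outside $I$. Their laws are supported on $[-5,5]$. On $I$ we have $1\le W+c\le33/16$, and $t\in I$ is the abscissa of a node exactly when
$$k(t):=\frac{t}{W(t)+c}\in\mathcal K.$$
On $I$, the function $k$ takes values in $[1/9,3/4]$, is 2-Lipschitz in $t$, and decreases in $c$ at speed at least $1/18$.

**One round.** We maintain the bound
$$W(t)\ge1+A+\frac{(t-\frac12)^2}{8w}\quad\text{on }I,\tag{10}$$
starting from $W=W_0$ and $A=c=0$. A round increases $c$ continuously by $18\Delta$.

Let $t_i=\frac12+i\Delta/4$. For each $|i|\le2n$, wait until $k(t_i)$ is at distance at least $\Delta/2$ from all levels in $[1/9,3/4]$. At that moment, replace $W$ on $[t_{i-1},t_{i+1}]$ by its chord. By the Lipschitz bound, this interval has no node in its interior.

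The replacement does not change $W(t_j)$ for $j\ne i$. Until its own replacement, each $k(t_i)$ therefore moves continuously, at a speed that covers a closed interval of length $\Delta$ within the round. The open $\Delta/2$-neighborhoods of the levels are disjoint and cannot cover such an interval. So every replacement takes place.

Each $t$ with $|t-\frac12|\le w/2$ lies in a replaced interval, at distance at least $\Delta/8$ from both ends. There, the chord of the parabola in (10) exceeds the parabola by at least $\Delta^2/(512w)$. On the rest of $I$, (10) follows from $W\ge W_0$ for all $A\le w/32$. A round thus increases $A$ by $\Delta^2/(512w)$, up to the value $w/32$.

**Conclusion.** After $16n^2$ rounds, $c=\Lambda$ and $A=w/32$. The first and last potentials differ by at least $\Lambda+w/32$ at $t=\frac12$, while the raises total $\Lambda$. Rescale all laws by $1/5$. Stability along the chain and accuracy at its two ends give
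$$10\zeta\ge\frac{n\Delta}{32}-(L-1)\Lambda .$$
Choose
$$n=\Big\lfloor\min\Big\{(288\Delta)^{-1/2},\ \frac1{18432(L-1)}\Big\}\Big\rfloor.$$
If $n\ge1$, then $10\zeta\ge n\Delta/64$, which proves the theorem.

Otherwise $L-1>1/18432$, and it suffices to show $\zeta=\Omega(\Delta)$. Pick $k\in[\frac14,\frac12]$ at distance at least $\Delta/2$ from all levels. Take the potential $\max\{|t|,1+|t-k|/2\}$ and replace it on $[k-\Delta/4,k+\Delta/4]$ by its chord. The two laws have the same stored expectiles and are at distance $\Delta/8$. After rescaling, $10\zeta\ge\Delta/8$. ∎

For an arbitrary set of $K$ levels, the last construction applies with $\Delta=1/(4K)$. Every imputation therefore has $\zeta\ge1/(320K)$, which is the lower bound in Table 1.

## C Proof of Theorem 4: Properties of Window Imputation

### C.1 Stability

For $c\in\mathbb R$, let $h^c_\kappa$ solve $h-U(\kappa h)=c$. The map $c\mapsto h^c_\kappa$ is increasing and bi-Lipschitz. For almost every $c$, its derivative is
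$$\dot h_\kappa=\frac1{1-\kappa s_\kappa},\qquad s_\kappa=U'(\kappa h^c_\kappa).$$
In particular, $m_\kappa\dot h_\kappa\le\rho$.

**Lemma 1 (Total speed in a window).** *For every $t$ and almost every $c$, the set $\mathcal A=\{\kappa: h^c_\kappa>0,\ |t-\kappa h^c_\kappa|\le\epsilon h^c_\kappa\}$ satisfies $\sum_{\kappa\in\mathcal A}m_\kappa\dot h_\kappa\le B$.*

*Proof.* Assume $\mathcal A$ is nonempty. Drop the superscript $c$, and write $t_\kappa=\kappa h_\kappa$ and $v=U(t)+c$. For $\kappa\in\mathcal A$ we have $|h_\kappa-v|\le|t_\kappa-t|\le\epsilon h_\kappa$. Hence
$$v>0,\qquad h_\kappa\ge\frac v{1+\epsilon},\qquad |t_\kappa-t|\le\frac{\epsilon v}{1-\epsilon}.$$

Let $0<\kappa<\kappa'$ be consecutive members of $\mathcal A$, and put $g=\kappa'-\kappa\ge m_\kappa$. Convexity gives $h_{\kappa'}\ge h_\kappa+s_\kappa(t_{\kappa'}-t_\kappa)$. Multiplying by $\kappa'$ and rearranging,
$$t_{\kappa'}-t_\kappa\ge\frac{g\,h_\kappa}{1-\kappa's_\kappa}\ge\frac{g\,h_\kappa}{1-\kappa s_\kappa+g}\ge\frac{m_\kappa h_\kappa}{1-\kappa s_\kappa+m_\kappa}\ge\frac{h_\kappa\,m_\kappa\dot h_\kappa}{1+\rho}.$$
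Thus $m_\kappa\dot h_\kappa\le(1+\rho)(1+\epsilon)|t_{\kappa'}-t_\kappa|/v$. By reflection, the same bound holds for consecutive members $\kappa'<\kappa<0$.

The intervals between these pairs have disjoint interiors and total length at most $2\epsilon v/(1-\epsilon)$. The outermost member of each sign contributes at most $\rho$. Summing gives $B$. ∎

The function $G_h(t)$ is nondecreasing in $h$, and $\min\{1,\cdot\}$ is 1-Lipschitz. For $c<c'$, we therefore have
$$0\le G_{h^{c'}}(t)-G_{h^c}(t)\le\frac LB\sum_\kappa m_\kappa\int_{h^c_\kappa}^{h^{c'}_\kappa}\mathbf 1\{y>0,\ |t-\kappa y|\le\epsilon y\}\,dy\le L(c'-c).$$
The last step substitutes $y=h_\kappa^b$, $b\in[c,c']$, and applies Lemma 1.

Given $h$, let $c=\max_\kappa|h_\kappa-U(\kappa h_\kappa)|$. Then $h^{-c}\le h\le h^c$, so $\|G_h-G_{h^0}\|_\infty\le Lc$. Taking the greatest convex minorant preserves order and commutes with adding constants. This proves (7).

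If $h$ is the spread vector of another centered potential $\widetilde U$, then $h_\kappa=\widetilde U(\kappa h_\kappa)$ and $c\le\|\widetilde U-U\|_\infty$. This proves $L$-stability. ∎

### C.2 Accuracy

We first show that
$$\sum_{|\kappa-k|\le\epsilon}m_\kappa\ge2\epsilon-4\rho\qquad\text{whenever }|k|\le1-2\epsilon.$$
Join each $\kappa\in\mathcal K$ with $|\kappa|\le1-\epsilon$ to the next level outward. These intervals have lengths $m_\kappa\le\rho$. They cover $[-1+\epsilon,1-\epsilon]$ apart from a central piece of length at most $2\rho$. Those that meet $[k-\epsilon+\rho,k+\epsilon-\rho]$ have $|\kappa-k|\le\epsilon$, which gives the inequality.

Put $c_0=\min\{1,L(2\epsilon-4\rho)/B\}$. Since $U\le r$ on $[-r,r]$, all spreads are at most $r$. Hence $G_{h^0}(t)=|t|=U(t)$ for $|t|\ge r$.

Now let $|t|<r$. By (3), $y<h^0_\kappa$ if and only if $y<U(\kappa y)$. Inside the window, $|U(\kappa y)-U(t)|\le\epsilon y$. The integrand in (6) therefore

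- vanishes for $y\ge U(t)/(1-\epsilon)$, and
- is at least $c_0$ for $|t|/(1-2\epsilon)<y<U(t)/(1+\epsilon)$.

Integrating and using $\epsilon\le1/4$ gives
$$-(1-c_0+5\epsilon)\,r\le G_{h^0}(t)-U(t)\le2\epsilon r.$$
Both bounds pass to the convex minorant because $U$ is convex.

Finally, $B\le2\epsilon(1+4\epsilon+\rho/\epsilon)$, so $(2\epsilon-4\rho)/B\ge1-4\epsilon-3\rho/\epsilon$. Since $L\le2$,
$$1-c_0\le8\epsilon+\big(6\rho/\epsilon-(L-1)\big)_+ .$$
This proves (ii). ∎

## D Proof of Theorem 5 and Proposition 1: Convergence

For parts (a)–(c), we use only two properties of the imputation: inequality (7) at centered Bellman targets, and the bound $\widehat U_h(t)\le\max\{|t|,\|h\|_\infty,D_0\}$. Here $D_0=0$ for the window rule and $D_0=D$ for the chord rule.

### D.1 Fixed point and dynamic programming

Families of laws with means $V(x)$ form a complete space under $\max_xd$, by the characterization of potentials in Section 2.1. By (7), $\Pi\mathcal T$ is a $q$-contraction on this space. Let $\eta^*$ be its fixed point and put $\theta^*=e(\mathcal T\eta^*)$. Then $\Psi\theta^*=\eta^*$, $\theta^*_0=V$, and $\theta^*$ is a fixed point of (1).

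Centered returns lie in $[-2H,2H]$. Since $\mathcal T\eta^\pi=\eta^\pi$, Theorem 4(ii) gives
$$\max_xd(\eta^*,\eta^\pi)\le q\max_xd(\eta^*,\eta^\pi)+2H\zeta .$$
This proves (d).

Let $\overline U_x$ be the potential of $(\mathcal T\eta^*)(x)$ after centering, and let $h^*(x)$ be its spreads. For an iterate $\theta_n$ with means $\mu_n$ and spreads $h_n$, define
$$\phi_{x,\kappa}(h)=h-\overline U_x(\kappa h),\qquad Y_n=\max_{x,\kappa}|\phi_{x,\kappa}(h_{n,\kappa}(x))|,\qquad E_n=\|\mu_n-V\|_\infty .$$
Then $\|h_n-h^*\|_\infty\le Y_n/a$. By (7),
$$d(\Psi\theta_n(x),\eta^*(x))\le LY_n+E_n.$$
Applying $\mathcal T$ gives, for all real $m$ and $t$,
$$\big|U_{(\mathcal T\Psi\theta_n)(x)}(m+t)-\overline U_x(t)\big|\le qY_n+\gamma E_n+|m-V(x)|.\tag{$*$}$$

Under (1), $E_{n+1}\le\gamma E_n$. Taking $m=\mu_{n+1}(x)$ and $t=\kappa h_{n+1,\kappa}(x)$ in $(*)$ yields $Y_{n+1}\le qY_n+2\gamma E_n$. Hence $Y_n\le q^n(Y_0+2nE_0)$. This proves (a), including uniqueness.

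### D.2 A scalar comparison lemma

**Lemma 2.** *Let $\phi:\mathbb R\to\mathbb R$ have difference quotients in $[a,2]$, and let*
$$u_{n+1}=u_n+\alpha_n\big(-\phi(u_n)+b_n+\xi_n\big),\qquad0\le\alpha_n\le\tfrac12.$$
*Suppose that for all $n_0\le m<n\le N$ we have $|b_m|\le b$ and*
$$\Big|\sum_{i=m}^{n-1}\alpha_i\xi_i\Big|\le\beta\Big(1+\sum_{i=m}^{n-1}\alpha_i\Big).$$
*Then, for $n_0\le n\le N$,*
$$|\phi(u_n)|\le b+3\beta+\frac2a|\phi(u_{n_0})|\exp\Big(-a\sum_{i=n_0}^{n-1}\alpha_i\Big).$$

*Proof.* Put $v_n=(u_n-\phi^{-1}(b+\beta))_+$. The map $u\mapsto u-\alpha_n\phi(u)$ is nondecreasing and $(1-a\alpha_n)$-Lipschitz. Therefore
$$v_{n+1}\le\big((1-a\alpha_n)v_n+\alpha_n(\xi_n-\beta)\big)_+ .$$
By induction,
$$v_n\le v_{n_0}\prod_{i=n_0}^{n-1}(1-a\alpha_i)+\max_{n_0\le m\le n}\sum_{i=m}^{n-1}\alpha_i(\xi_i-\beta).$$
The maximum is at most $\beta$. Also $v_{n_0}\le|\phi(u_{n_0})|/a$ and $\phi(u_n)\le b+\beta+2v_n$. This gives the upper bound, and the lower bound is symmetric. ∎

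### D.3 Almost sure convergence

Subtract the mean update from (2) and divide by $\kappa$. With $\delta_0=r+\gamma\mu(x')-\mu(x)$, the recursion becomes
$$\mu(x)\leftarrow\mu(x)+\alpha\delta_0,\qquad h_\kappa(x)\leftarrow(1-\alpha)h_\kappa(x)+\alpha\gamma\,\widehat U_{h(x')}\Big(\frac{\kappa h_\kappa(x)-\delta_0}{\gamma}\Big).$$

Let $M_0=\max\{H,\|\mu_0\|_\infty\}$ and $M=\max\{\|h_0\|_\infty,D_0,2M_0/a\}$. The means stay in $[-M_0,M_0]$, so $|\delta_0|\le2M_0\le aM$. If $\|h\|_\infty\le M$, the sampled spread target lies in $[0,M]$. Hence $\|h_n\|_\infty\le M$ for all $n$.

The fixed-point equation similarly gives
$$\|h^*\|_\infty\le\max\{(1-a)\|h^*\|_\infty+2H,\ \gamma\|h^*\|_\infty,\ \gamma D_0\},$$
so $\|h^*\|_\infty\le M$. Thus $Y_n\le4M$ and $E_n\le M$.

Every coordinate now has the form in Lemma 2, with martingale differences $\xi_n$ of conditional range at most $M$:

- For a mean, $\phi(u)=u-V(x)$ and $|b_n|\le\gamma E_n$.
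- For a spread, $\phi=\phi_{x,\kappa}$ and $|b_n|\le qY_n+2E_n$, by $(*)$ with $m=\mu_n(x)$.

Under Assumption 1, each series $\sum_n\alpha_n\xi_n$ converges almost surely. The noise condition of Lemma 2 therefore holds for every $\beta>0$ once $n_0$ is large enough. The lemma gives $\limsup E_n\le\gamma\limsup E_n$, so $E_n\to0$. It then gives $\limsup Y_n\le q\limsup Y_n$, so $Y_n\to0$. This proves (b).

### D.4 Finite-sample bound

Here $M=2H/a$. Set
$$J=\Big\lceil\frac{\log N}{1-q}\Big\rceil,\qquad n_1=\Big\lfloor\frac N{2J}\Big\rfloor,\qquad\alpha=\frac{\log(N/a)}{an_1},\tag{11}$$
and take $N$ large enough that $n_1\ge1$ and $\alpha\le1/2$. Put
$$\beta=M\sqrt{\frac\alpha8\log\frac{2NK|\mathcal X|}{p}},\qquad\omega=3\beta+\frac{8M}N.$$

Let $s=8\beta/(\alpha M^2)$. By Hoeffding's lemma, $\exp\big(s\sum_{i=m}^{n-1}\alpha(\pm\xi_i-\beta)\big)$ is a supermartingale in $n$. By Ville's inequality, it ever exceeds $e^{s\beta}$ with probability at most $e^{-s\beta}$. Take a union bound over $m$, the sign and the coordinate. With probability at least $1-p$, the noise condition of Lemma 2 then holds throughout the run.

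Let $E^{(j)}$ and $Y^{(j)}$ be the maxima of $E_n$ and $Y_n$ over $jn_1\le n\le N$. After $n_1$ steps, the last term in Lemma 2 is at most $8M/N$. Hence
$$E^{(j+1)}\le\gamma E^{(j)}+\omega,\qquad Y^{(j+1)}\le qY^{(j)}+2E^{(j)}+\omega .$$
Since $\gamma^J\le q^J\le1/N$, the first $J$ blocks give $E^{(J)}\le2\omega/(1-q)$. The next $J$ blocks give $Y^{(2J)}\le6\omega/(1-q)^2$. Therefore
$$\max_xd(\Psi\theta_N(x),\eta^*(x))\le LY_N+E_N\le\frac{14\,\omega}{(1-q)^2}.$$
Substituting (11) proves (c). ∎

### D.5 Proof of Proposition 1

Every Bellman target has a density bounded by $f$, so its centered potential satisfies $U''\le2f$. Define $h^c$ as in Appendix C.1. By (5) and monotonicity, (7) follows if $c\mapsto b_{h^c}(s)$ is $L$-Lipschitz for each $s\in[-1,1]$.

For almost every $c$, the derivative of this finite minimum equals that of a minimizing term. It is zero unless that term is $h_\kappa(1-\kappa s)$ with $h_\kappa>0$. In that case, comparison with $D(1-|s|)$ gives $h_\kappa\le D$. All the other spreads are positive too, since each has the sign of $U(0)+c$.

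By reflection, assume $\kappa>0$. Let $\kappa'$ be the next smaller element of $\mathcal K$, and put $t=\kappa h_\kappa$ and $t'=\kappa'h_{\kappa'}$. We have
$$t-t'=(\kappa-\kappa')h_\kappa+\kappa'(h_\kappa-h_{\kappa'}),\qquad|h_\kappa-h_{\kappa'}|\le|t-t'|.$$
These imply $0<t-t'\le\Delta D/a$. Minimality of the $\kappa$ term gives
$$s\ge\frac{h_\kappa-h_{\kappa'}}{t-t'}\ge U'(t)-\frac{2f\Delta D}a .$$
The derivative is given by (4), and is therefore at most $1+2f\Delta D/a^2=L$. This establishes (7) at every Bellman target, and the proofs of (a) and (b) apply. ∎
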